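# Second-order minimax rates in current status linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the worst-case mean squared error in current status linear regression can approach the information bound. We assume that the covariates are bounded and that the inspection time has a smooth positive conditional density on an interval covering the range of the response. The error distribution is supported in a fixed interval, and its distribution function lies in a sufficiently large Hölder ball of order $s>1$ on the line. The minimax relative excess over the information bound then has exact order $n^{-(s-1)/(s+2)}$. The lower bound holds for all estimates; the estimate attaining it uses $s$ and the conditional density of the inspection time. The rate is determined by the tails of the error distribution and by monotonicity. If the link need not be monotone and $s\ge2$, the excess is at least of order $n^{-(s-2)/(s+1)}$. For links with a Lipschitz derivative, the excess is therefore of order $n^{-1/4}$ under monotonicity and does not tend to zero without it.

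## 1. Introduction

In a current status study the response $Y$ is never observed. One records an inspection time $T$, a covariate vector $X$, and whether $Y\le T$. We consider the linear model $Y=\beta'X+\varepsilon$, where the error is independent of $(T,X)$ and has an unknown distribution function $F$. The information bound for $\beta$ goes back to Cosslett [2] in the related binary choice model. Efficient estimates have been constructed under various conditions in [7], [10] and [11].

The theory in [11] assumes that $F$ stays away from 0 and 1 over the range of the data. Groeneboom and Hendrickx [6] allow the data to cover the whole error distribution. They handle the resulting unbounded scores by discarding observations at which the estimate of $F$ falls outside $[\epsilon,1-\epsilon]$, and obtain asymptotic variances arbitrarily close to the bound. They also report that the convergence is slow. In their example with $n=20000$, the two nearly efficient estimates have normalized variances 0.170 and 0.174. The bound is 0.152, or 0.159 after truncation.

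We ask how much can be gained by any other choice of truncation, bandwidth or method. Under the conditions of Section 2, with $F$ in a Hölder ball of order $s>1$, we show that every estimate has a worst-case relative excess risk of order at least

$$r_n=n^{-(s-1)/(s+2)}.$$

We attain this order, without a logarithmic factor, when $s$ and the conditional density of $T$ given $X$ are known. For a Lipschitz error density, $r_n=n^{-1/4}$, and this lower bound holds in every neighborhood of the example in [6].

Second-order minimax theory for semiparametric models was developed by Golubev and Härdle [5] for partial linear models. The closest work is that of Dalalyan, Golubev and Tsybakov [3] on the shift of a signal in Gaussian white noise; see also [1]. For Sobolev smoothness $s\ge2$, they obtain the relative excess $n^{-2(s-1)/(2s+1)}$, with its exact constant. We take from this work the principle that the excess reflects the error in estimating the score, and the use of a prior on the nuisance parameter. We know of no published second-order minimax bound for current status regression or binary choice.

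Our rate is slower than that of [3] for every $s$, and the reason lies in the region that truncation removes. Where $F$ is small, its fine structure can carry information about $\beta$ and yet be impossible to learn. Monotonicity limits the amount of this information. It does not enter the formula for the information bound, but for $s=2$ it decides whether the bound can be attained uniformly.

Tail effects are known in nonparametric estimation. Pointwise rates that depend on the size of the function appear in [12] and [13]. Lewis, Feng, Reeve, Xu and Samworth [9] show that tails can dominate the estimation of a log-concave score, and that a shape constraint can improve the rate given by smoothness alone.

Section 2 specifies the model, and Section 3 gives the consequence of monotonicity that we need. The main results are in Section 4, followed by a discussion in Section 5. Sections 6–8 contain the proofs.

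## 2. Model description

We observe $n$ independent copies of $(T,X,\Delta)$, where $\Delta=1_{\{Y\le T\}}$. Thus

$$P(\Delta=1\mid T,X)=F(U),\qquad U=T-\beta'X.$$

Fix an interval $[a,b]$ and a number $s>1$. Let $\nu$ be the largest integer strictly below $s$, and put

$$|F|_s=\sup_{u\ne v}\frac{|F^{(\nu)}(u)-F^{(\nu)}(v)|}{|u-v|^{s-\nu}},$$

where the supremum is over the whole line. The class $\mathcal F_s(L)$ consists of the distribution functions with $F(a)=0$, $F(b)=1$ and $|F|_s\le L$. We write $f=F'$.

The law of $(T,X)$ is fixed, and we assume the following.

- **(A1)** The parameter set $\Theta\subset\mathbb R^k$ is compact with nonempty interior. The law $\mu$ of $X$ is carried by a compact set $\mathcal X$ and has a nonsingular covariance matrix.
- **(A2)** A bounded open interval $W$ contains $[a,b]+\beta'x$ for all $\beta\in\Theta$ and $x\in\mathcal X$. On $W\times\mathcal X$, the conditional density $p(t|x)$ of $T$ is at least $p_0>0$ and is infinitely differentiable in $t$. The density and each of these derivatives are bounded there.

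Choose $\kappa>0$ so that $u+\gamma'x\in W$ whenever $u\in[a-2\kappa,b+2\kappa]$, $\operatorname{dist}(\gamma,\Theta)\le\kappa$ and $x\in\mathcal X$. For such $u$ and $\gamma$, define

$$
\begin{aligned}
g_\gamma(u)&=\int p(u+\gamma'x|x)\,d\mu(x),\\
\phi_\gamma(u)&=\frac1{g_\gamma(u)}\int x\,p(u+\gamma'x|x)\,d\mu(x),\\
V_\gamma(u)&=\int\{x-\phi_\gamma(u)\}\{x-\phi_\gamma(u)\}'p(u+\gamma'x|x)\,d\mu(x).
\end{aligned}\tag{2.1}
$$

Here $g_\gamma$ is the density of $T-\gamma'X$, and $\phi_\gamma$ is the conditional mean of $X$ given this variable. All three functions are smooth in $(\gamma,u)$, with bounds that do not depend on $\mu$.

With the convention $0/0=0$, let

$$\lambda_1=\frac fF,\qquad\lambda_0=\frac f{1-F},\qquad\lambda(u,\delta)=\delta\lambda_1(u)-(1-\delta)\lambda_0(u).$$

The efficient score and its covariance matrix are (see [6])

$$\tilde\ell_{\beta,F}=\{\phi_\beta(U)-X\}\lambda(U,\Delta),\qquad I(\beta,F)=\int(\lambda_0+\lambda_1)f\,V_\beta\,du.\tag{2.2}$$

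The score is zero for $U\notin[a,b]$. For an estimate $\hat\beta$, we study the *excess risk*

$$\mathcal E_n(\hat\beta;\beta,F)=n\,E_{\beta,F}(\hat\beta-\beta)'I(\beta,F)(\hat\beta-\beta)-k$$

and the remainder in the efficient linear expansion,

$$R_n=\sqrt n(\hat\beta-\beta)-n^{-1/2}I(\beta,F)^{-1}\sum_{i=1}^n\tilde\ell_{\beta,F}(T_i,X_i,\Delta_i).$$

The latter is the untruncated counterpart of the $o_p(1)$ term in Theorem 4.5 of [6].

**Remark 2.1.** In the example of [6], $T$ and $X$ are independent and uniform on $[0,2]$, $\beta_0=1/2$, and $f_0(u)=384(u-3/8)(5/8-u)$ on $[3/8,5/8]$. Our assumptions hold with $\Theta=[0.45,0.55]$, $[a,b]=[0.1,0.8]$ and $W=(0,2)$. Moreover, $|F_0|_2=96$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or on the pair $(\beta,F)$ over which a supremum is taken. Matrices carry the Frobenius norm $|\cdot|$, and $\|Z\|_2=(E|Z|^2)^{1/2}$.

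## 3. Behavior of the error distribution in the tails

A smooth monotone function has small derivatives wherever it is small. Part (i) below is a form of the Landau–Kolmogorov inequality on a half-line. It shows that monotonicity implies the flatness condition of Ray and Schmidt-Hieber [13].

**Lemma 3.1.** *Let $F$ be a distribution function with $|F|_s\le L$. Let $0<h\le1$ and $Q=F+h^s$. With constants depending only on $s$ and $L$:*

*(i) $|F^{(j)}|\le CF^{1-j/s}$ for $1\le j\le\nu$.*

*(ii) $Q(v)\le CQ(u)$ whenever $|v-u|\le2h$.*

*(iii) For $0<\epsilon\le1$,*

$$\int_{F\le\epsilon}\frac{f^2}F\le C\epsilon^{1-1/s},\qquad\int\Big(\frac{f^2}F-\frac{f^2}Q\Big)\le Ch^{s-1}.$$

*Proof.* Take $l>0$ with $l^s\ge F(u)$. By monotonicity, $0\le F\le l^s$ on $[u-l,u]$. The Taylor polynomial of degree $\nu$ at $u$ is therefore bounded by $(1+L)l^s$ on this interval. Equivalence of norms on polynomials of degree at most $\nu$ gives $|F^{(j)}(u)|l^j\le Cl^s$. Letting $l\downarrow F(u)^{1/s}$ proves (i).

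By (i), $0\le(\log Q)'\le CQ^{-1/s}\le C/h$, which gives (ii).

For (iii), use $f/F\le CF^{-1/s}$ and substitute $y=F(u)$. The two integrals are at most $C\int_0^\epsilon y^{-1/s}dy$ and

$$C\int_0^\infty y^{-1/s}\frac{h^s}{y+h^s}\,dy=Ch^{s-1}\int_0^\infty\frac{z^{-1/s}}{1+z}\,dz.\qquad\square$$

By reflection, the lemma also applies to $1-F$. Since $\int f^2\ge1/(b-a)$, it follows that, uniformly over $\Theta\times\mathcal F_s(L)$,

$$\frac{4p_0}{b-a}\operatorname{Cov}_\mu(X)\preceq I(\beta,F)\preceq C\,\mathrm{Id}.\tag{3.1}$$

## 4. Second-order estimation of the regression parameter

### 4.1. A lower bound for all estimates

Let $\mathcal N_\rho$ be the set of $(\beta,F)\in\Theta\times\mathcal F_s(L)$ with $|\beta-\beta_0|\le\rho$ and $\sup|F'-F_0'|\le\rho$.

**Theorem 4.1.** *Assume (A1), (A2) and $s>1$. Let $\beta_0$ be an interior point of $\Theta$. Let $F_0\in\mathcal F_s(L)$ satisfy $|F_0|_s<L$ and have its support in $(a,b)$. There is a $c>0$ such that, for each $\rho>0$ and all sufficiently large $n$, every estimate $\hat\beta$ satisfies:*

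*(i)* [Risk] $\ \sup_{\mathcal N_\rho}\mathcal E_n(\hat\beta;\beta,F)\ge c\,r_n$.

*(ii)* [Linear expansion] $\ \sup_{\mathcal N_\rho}P_{\beta,F}\big(|R_n|\ge c\sqrt{r_n}\big)\ge c$.

*The estimate may depend on the law of $(T,X)$ and on $s,L,\beta_0,F_0$ and $\rho$.*

The theorem applies to the example in Remark 2.1 with $s=2$ and any $L>96$. Near that example, no estimate has excess risk uniformly $o(n^{-1/4})$ or remainder uniformly $o_p(n^{-1/8})$.

### 4.2. An estimate attaining the lower bound

We use a one-step estimate with sample splitting, in the manner of Schick [14]. The pilot is the inverse density weighted estimate of Lewbel [8].

Put $h=n^{-1/(s+2)}$, so that $r_n=h^{s-1}$, and take $n$ large enough that $h\le\kappa$. Let $J=[a-\kappa,b+\kappa]$. Choose a $C^1$ kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\nu$. Write $K_l=l^{-1}K(\cdot/l)$.

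Divide the sample into four blocks of size $m=\lfloor n/4\rfloor$. Let $\mu_j$ be the empirical law of the covariates in block $j$, and let $\Sigma_j$ be its covariance matrix. If some $\Sigma_j$ has an eigenvalue below $1/n$, return a fixed point $\beta_*\in\Theta$. Otherwise proceed as follows.

**Pilots.** Let $\tilde\beta_j$ be the least squares slope in block $j$, with an intercept, of

$$Z_i=(1-\Delta_i)1_W(T_i)/p(T_i|X_i)$$

on $X_i$. Replace it by $\beta_*$ if its distance from $\Theta$ exceeds $\kappa$.

**Hazard rates.** For $u\in J$ and $l\le h$, define

$$\tilde F_l(u)=\frac1m\sum_{i\in\text{block }2}\frac{\Delta_i}{p(T_i|X_i)}K_l(u-T_i+\tilde\beta_1'X_i),\qquad\hat Q_1=(\tilde F_h)_++h^s.$$

Let $\hat q=\hat q(u)$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\hat Q_1(u)/r_n$. It determines both a local bandwidth and a threshold:

$$\hat f_1(u)=\Big(\tilde F_l'(u)\big|_{l=h\hat q^{1/8}}-r_n\hat q^{1/8}\Big)_+,\qquad\hat\lambda_1=\hat f_1/\hat Q_1.$$

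Define $\hat Q_0$ and $\hat\lambda_0$ in the same way, replacing $\Delta_i$ by $1-\Delta_i$ and changing the sign of the derivative. Both hazard estimates are zero outside $J$. Put $\hat\lambda(u,\delta)=\delta\hat\lambda_1(u)-(1-\delta)\hat\lambda_0(u)$.

**Update.** Compute $\phi$ and $V$ from (2.1) with $\mu_4$ in place of $\mu$. Form the matrix

$$\int_J(\hat\lambda_0^2\hat Q_0+\hat\lambda_1^2\hat Q_1)V_{\tilde\beta_1}\,du,$$

and obtain $\hat I$ by raising every eigenvalue below $4p_0\lambda_{\min}(\Sigma_4)/(b-a)$ to that value. With $\tilde U_i=T_i-\tilde\beta_3'X_i$, set

$$\hat\beta^{(4)}=\tilde\beta_3+\hat I^{-1}\frac1m\sum_{i\in\text{block }4}\{\phi_{\tilde\beta_3}(\tilde U_i)-X_i\}\hat\lambda(\tilde U_i,\Delta_i).$$

Finally, rotate the roles of the blocks cyclically and let $\hat\beta_n$ be the average of the four results. The construction uses $s$ and $p$, but neither $L$ nor $\mu$.

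**Theorem 4.2.** *Assume (A1), (A2) and $s>1$, and let $s$ and $p$ be known. For every $L$, uniformly over $\Theta\times\mathcal F_s(L)$:*

*(i)* [Risk] $\ nE(\hat\beta_n-\beta)(\hat\beta_n-\beta)'=I(\beta,F)^{-1}+O(r_n)$.

*(ii)* [Linear expansion] $\ E|R_n|^2=O(r_n)$.

*Consequently, if $\mathcal F_s(L)$ contains an $F_0$ as in Theorem 4.1, which is the case for all large $L$, then*

$$\inf_{\hat\beta}\ \sup_{\Theta\times\mathcal F_s(L)}\mathcal E_n(\hat\beta;\beta,F)\asymp n^{-(s-1)/(s+2)}.$$

#### 4.2.1. Road map of the proofs

Suppose that $F$ is of order $\eta$ on an interval of fixed length. Add bumps of width $h$ and height $h^s$, with random signs. The individual signs cannot be recovered if $nh^{2s+1}\asymp\eta$. The bumps nevertheless contribute information of order

$$h^{2s-2}/\eta\asymp1/(nh^3),$$

and we show that a fixed fraction of this information is lost.

The choice $\eta\asymp1$ gives the exponent of [3], and lower levels give larger losses. To absorb the bumps, however, a monotone function must have average slope at least of order $h^{s-1}$. This forces $\eta\gtrsim h^{s-1}$, and equality leads to $h=n^{-1/(s+2)}$.

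For the upper bound, we estimate the hazard rates with weighted squared error $O(r_n)$. The local bandwidth and threshold make the errors summable over the dyadic levels of $F$. This gives $\|R_n\|_2=O(\sqrt{r_n})$. At that point the Cauchy–Schwarz inequality bounds the excess risk only by $O(\sqrt{r_n})$. To reach $O(r_n)$, we show that the leading cross terms from the pilot block and the update block cancel.

### 4.3. Links that need not be monotone

Let $\mathcal G_s(L)$ consist of all $F:\mathbb R\to[0,1]$ with $F=0$ on $(-\infty,a]$, $F=1$ on $[b,\infty)$ and $|F|_s\le L$. The relation $P(\Delta=1\mid T,X)=F(T-\beta'X)$ now defines a binary single index model, and we keep the definitions (2.2). For $s\ge2$ the information is finite, because $f^2\le2\operatorname{Lip}(f)\min(F,1-F)$.

**Theorem 4.3.** *Let the conditions of Theorem 4.1 hold with $s\ge2$. Define $\mathcal N_\rho$ using $\mathcal G_s(L)$ in place of $\mathcal F_s(L)$. There is a $c>0$ such that, for each $\rho>0$ and all sufficiently large $n$,*

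$$\inf_{\hat\beta}\ \sup_{\mathcal N_\rho}\mathcal E_n(\hat\beta;\beta,F)\ge c\,n^{-(s-2)/(s+1)}.$$

Since $(s-2)/(s+1)<(s-1)/(s+2)$, monotonicity strictly improves the rate. For $s=2$, no estimate is uniformly efficient over the larger class, even if the law of $(T,X)$ is known.

### 4.4. Truncation

The truncated information $I_\epsilon$ of [6] restricts the integral in (2.2) to $\{\epsilon\le F\le1-\epsilon\}$. Lemma 3.1 gives $|I-I_\epsilon|\le C\epsilon^{1-1/s}$. Direct integration shows that this order is attained when $f(u)\sim c(u-a_0)^{s-1}$ at the left endpoint $a_0$ of the support.

For such an $F$, the relation $I_\epsilon^{-1}-I^{-1}=O(r_n)$ holds exactly when $\epsilon=O(n^{-s/(s+2)})$. In the example of Remark 2.1 this means $\epsilon=O(n^{-1/2})$. The term $h^s$ in our denominators has the order $n^{-s/(s+2)}$ as well.

## 5. Discussion

The least favorable perturbations occur where $F$ is of order $r_n$. Any fixed truncation eventually removes this region, although it determines the worst-case distance from full efficiency. It also affects the bandwidth. Our largest bandwidth is $n^{-1/4}$ for $s=2$ and $n^{-1/5}$ for $s=3$, whereas [6] uses $n^{-1/5}$ with two derivatives and $n^{-1/7}$ with three.

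The lower bounds apply in particular when the law of $(T,X)$ is unknown. We have proved attainability only for a known inspection density, as in a study where the investigator assigns the inspection times. We have not identified a sharp constant or proved that Theorem 4.3 is sharp for $s>2$. Finally, a bound over neighborhoods does not determine the risk at the single distribution simulated in [6]. It shows that no method converges faster than $n^{-1/4}$ throughout a neighborhood of that distribution.

## 6. Proofs of the lower bounds

We prove Theorems 4.1 and 4.3 together, with the following choices.

| | $h$ | $\eta$ | $r$ |
|---|---|---|---|
| Theorem 4.1 | $n^{-1/(s+2)}$ | $h^{s-1}$ | $h^{s-1}$ |
| Theorem 4.3 | $n^{-1/(s+1)}$ | $h^s$ | $h^{s-2}$ |

In both cases,

$$nh^{2s+1}=\eta,\qquad r=h^{2s-2}/\eta\le1,\qquad h^s\le\eta=o(\sqrt r),\qquad nr\to\infty.\tag{6.1}$$

**Part 1 (A family of links).** Choose a $C^\infty$ distribution function $\Phi$ with compact support in $(a,\min\operatorname{supp}F_0)$. Choose a compact interval on which $\Phi$ and $\Phi'$ are positive, and place in it the largest possible number of consecutive cells $[u_j,u_j+h)$. For a fixed nonzero, nonnegative $\zeta\in C_c^\infty(0,1)$ and signs $\omega_j=\pm1$, put

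$$F_\omega(u)=(1-\eta)F_0(u)+\eta\Phi(u)+\theta h^s\sum_j\omega_j\zeta\Big(\frac{u-u_j}h\Big).$$

Here $\theta>0$ is a small constant. Until it is fixed in Part 4, the constants $c$ and $C$ do not depend on it.

For small $\theta$ and large $n$, the function $F_\omega$ takes values in $[0,1]$ and satisfies $c\eta\le F_\omega\le C\eta$ on the cells. Also,

$$|F_\omega|_s\le|F_0|_s+C\eta+C\theta\le L'$$

for a fixed $L'<L$. When $\eta=h^{s-1}$, its derivative on the cells is at least $h^{s-1}(\Phi'-\theta\sup|\zeta'|)>0$, so $F_\omega$ is a distribution function.

**Part 2 (A least favorable path).** Let $G_\beta$ be the distribution function of $T-\beta'X$. For $\beta$ near $\beta_0$, define $\chi_\beta=G_{\beta_0}^{-1}\circ G_\beta$ on $[a,b]$. Set $F_{\beta,\omega}=F_\omega\circ\chi_\beta$, extended by 0 and 1 outside $[a,b]$.

As $\beta\to\beta_0$, the map $\chi_\beta$ tends to the identity together with all its derivatives. All the $F_\omega$ are constant on fixed neighborhoods of $a$ and $b$, and their derivatives up to order $\nu$ are uniformly bounded. The chain rule therefore gives $|F_{\beta,\omega}|_s\le L'+o(1)$ as $\beta\to\beta_0$, uniformly in $n$ and $\omega$. It follows that $(\beta,F_{\beta,\omega})\in\mathcal N_\rho$ for all $\beta$ in a small ball around $\beta_0$, all large $n$ and all $\omega$. We take this ball so small that $1/2\le\chi_\beta'\le2$.

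Since $\partial_\beta G_\beta=g_\beta\phi_\beta$, we have $\partial_\beta\chi_\beta=\chi_\beta'\phi_\beta$. Hence, with $u=t-\beta'x$,

$$\partial_\beta\{F_{\beta,\omega}(t-\beta'x)\}=F_{\beta,\omega}'(u)\{\phi_\beta(u)-x\}.$$

For fixed $\omega$, the score of this parametric model is thus the efficient score (2.2), at every $\beta$.

Give $\beta$ a smooth prior density $\pi$ with compact support in the ball and finite Fisher information. Let the signs be independent, uniform, and independent of $\beta$. Expectations now refer to the joint law of the parameters and the data. Write $S$ for the sum of the $n$ scores and $I=I(\beta,F_{\beta,\omega})$.

The integrand defining $I$ depends on $\omega$ only on the transformed cells $J_j=\chi_\beta^{-1}[u_j,u_j+h)$. There it is bounded by $C(\eta+\theta^2r)$. Outside these cells it agrees with the integrand for $\theta=0$, to which (3.1) applies. The lower bound in (3.1) does not use monotonicity. Thus the eigenvalues of $I$ lie in $[c,C]$, and changing $\omega$ changes $I$ by at most $C(\eta+\theta^2r)$.

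**Part 3 (The score cannot be recovered).** Given $\beta$ and the data, draw $\omega^*$ from the posterior law of $\omega$, independently of $\omega$. Let $S^*$, $I^*$ and $R_n^*$ be computed with $\omega^*$ and the same data. We claim that

$$E|S-S^*|^2\ge c\theta^2nr.\tag{6.2}$$

Fix $\beta$, and write $\lambda^\omega$ for the function $\lambda$ belonging to $F_{\beta,\omega}$. The posterior depends on the data only through the pairs $(U_i,\Delta_i)$. Given these pairs and $(\omega,\omega^*)$, the vectors $\phi_\beta(U_i)-X_i$ are independent and centered. Their second moments are bounded below when $U_i\in[a,b]$. Consequently,

$$E|S-S^*|^2\ge cn\,E\{\lambda^\omega(U_1,\Delta_1)-\bar\lambda\}^2,$$

where $\bar\lambda$ is the posterior mean of $\lambda^\omega(U_1,\Delta_1)$.

Let $\bar\lambda(u)$ be the value of $\bar\lambda$ at $(U_1,\Delta_1)=(u,1)$. It is a function of $u$ and the other $n-1$ observations. Restricting to $\Delta_1=1$ gives

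$$E|S-S^*|^2\ge cn\eta\sum_jE\int_{J_j}\{\lambda_1^\omega(u)-\bar\lambda(u)\}^2du.\tag{6.3}$$

We now use Assouad's argument. Let $F_+$ and $F_-$ be two of the links that differ only in the $j$th sign, with corresponding functions $\lambda_1^+$ and $\lambda_1^-$. The function $\log(F_+/F_-)$ vanishes at the ends of $J_j$ and reaches at least $c\theta h^s/\eta$. Its derivative is $\lambda_1^+-\lambda_1^-$. By the Cauchy–Schwarz inequality,

$$\int_{J_j}(\lambda_1^+-\lambda_1^-)^2\ge c\theta^2h^{2s-1}/\eta^2.\tag{6.4}$$

The $\chi^2$ divergence between the two laws of one observation is

$$\int_{J_j}\frac{(F_+-F_-)^2}{F_-(1-F_-)}\,g_\beta\le C\theta^2h^{2s+1}/\eta=C\theta^2/n.$$

For small $\theta$, the laws of $n-1$ observations are therefore within total variation distance $1/2$. Using $(x-z)^2+(y-z)^2\ge(x-y)^2/2$, each expectation on the right of (6.3) is at least one eighth of the right side of (6.4). There are at least $c/h$ cells, so (6.2) follows from (6.1).

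**Part 4 (The risk).** We may assume that the Bayes risk is finite. We have

$$\sqrt n(R_n^*-R_n)=I^{-1}(S-S^*)+\{I^{-1}-(I^*)^{-1}\}S^*.\tag{6.5}$$

The starred and unstarred quantities have the same law, and $E|S|^2\le Cn$. Thus

$$2\|R_n\|_2\ge c\theta\sqrt r-C(\eta+\theta^2r).$$

Fix $\theta$ sufficiently small. By (6.1), $E|R_n|^2\ge cr$ for large $n$.

The next step is the integration by parts behind the van Trees inequality [4]. Let $z=\nabla\log\pi(\beta)$. The likelihood is continuously differentiable in $\beta$, and its gradient vanishes wherever the likelihood does. Integration by parts in $\beta$ gives

$$E(\hat\beta-\beta)'(S+z)=k;$$

Fubini's theorem applies because both factors are square integrable. Since $E(S\mid\beta,\omega)=0$ and $E\,S'I^{-1}S=nk$, this identity is equivalent to $E\,R_n'S=-E\,R_n'z$. Expanding the square, we obtain

$$
\begin{aligned}
nE(\hat\beta-\beta)'I(\hat\beta-\beta)-k&=E\,R_n'IR_n-2n^{-1/2}E\,R_n'z\\
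&\ge\tfrac12E\,R_n'IR_n-2n^{-1}E\,z'I^{-1}z.
\end{aligned}
$$

The first term is at least $cr$, with $c$ independent of $\rho$. The second is $O(1/n)=o(r)$. A supremum is at least a prior average, so this proves Theorem 4.1(i) and Theorem 4.3.

**Part 5 (The bound in probability).** Consider the monotone case. Let $S^\circ$ be the part of $S$ coming from observations with $U_i\in\bigcup_jJ_j$. Given the parameters, its summands are independent, centered and bounded, with second moments at most $Cr$. Hence $E|S^\circ|^4\le C(nr)^2$. The other observations cancel in $S-S^*$, so $E|S-S^*|^4\le C(nr)^2$ as well.

By (6.2) and the Paley–Zygmund inequality, $P(|S-S^*|\ge c\sqrt{nr})\ge c$. The last term in (6.5) has $L_2$ norm $O(r\sqrt n)=o(\sqrt{nr})$. Thus $P(|R_n-R_n^*|\ge c\sqrt r)\ge c$ for large $n$. Since $R_n$ and $R_n^*$ have the same law, Theorem 4.1(ii) follows. $\square$

## 7. Asymptotic behavior of the hazard estimates

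From now on, $h=n^{-1/(s+2)}$ and $r=r_n$, so that $nh^3r=1$. Put $v_n=n^{-1/2}\log n=h^{1+s/2}\log n$. Call a pilot *accurate* if $|\tilde\beta_j-\beta|\max_{\mathcal X}|x|\le v_n$.

**Lemma 7.1.** *Condition on all covariates and on an accurate $\tilde\beta_1$. For $|v|\le v_n$, let $F_v=F(\cdot+v)$, $f_v=F_v'$ and $Q_v=F_v+h^s$. For large $n$,*

$$E\int_J\Big\{\Big(\hat\lambda_1-\frac{f_v}{Q_v}\Big)^2Q_v+\Big(\hat\lambda_1\hat Q_1^{1/2}-\frac{f_v}{Q_v^{1/2}}\Big)^2\Big\}\le Cr,\tag{7.1}$$

$$E\Big(\int_J\hat\lambda_1\Big)^2\le C\log^2n.\tag{7.2}$$

*The bound (7.1) remains true with $F_v$ in place of $Q_v$. The same statements hold for $\hat\lambda_0$ and $\hat Q_0$, with $1-F_v+h^s$ and $1-F_v$ in place of $Q_v$ and $F_v$.*

*Proof.* By reflection it suffices to treat $\hat\lambda_1$. We drop the subscripts $1$ and $v$. The version with $F$ follows from (7.1) and Lemma 3.1(iii), since both $(f/F-f/Q)^2F$ and $(fF^{-1/2}-fQ^{-1/2})^2$ are at most $f^2/F-f^2/Q$.

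**Step 1 (Small translations).** Because of the weights $1/p$, we have $E\tilde F_l=K_l*\bar F$, where $\bar F$ is an average of translates of $F$ by at most $2v_n$. In particular, $\bar F$ is a distribution function with $|\bar F|_s\le L$. Write $\bar f=\bar F'$. Lemma 3.1 gives $\bar F+h^s\asymp Q$ and

$$f^2\le CQ/h,\qquad\text{and, if }s>2,\qquad(f')^2\le CQ/h^2.\tag{7.3}$$

We claim that

$$(\bar F-F)^2\le Ch^sQ,\qquad\int_J(\bar f-f)^2/Q\le Cr.\tag{7.4}$$

By Jensen's inequality, it suffices to consider one translation by $y$, with $|y|\le2v_n$. The first bound follows from (7.3), Lemma 3.1(ii) and $v_n^2/h\le Ch^s$. If $s>2$, the second follows in the same way from $v_n^2/h^2\le Cr$. If $s\le2$, use

$$\{f(u+y)-f(u)\}^2\le L|y|^{s-1}\{f(u+y)+f(u)\}.$$

As $\int f/Q\le C\log n$, the integral in (7.4) is then at most $Cv_n^{s-1}\log n\le Cr$.

**Step 2 (The denominator).** Fix $u\in J$. The summands in $\tilde F_h(u)$ are bounded by $C/h$, and their average second moment is at most $CQ/h$. Moreover, $|K_h*\bar F-\bar F|\le Ch^s$. Together with (7.4), this gives

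$$E(\hat Q-Q)^2\le Ch^sQ.\tag{7.5}$$

Let $\mathcal A_u$ be the event $|\tilde F_h(u)-E\tilde F_h(u)|\le\{\bar F(u)+h^s\}/2$. By Bernstein's inequality,

$$P(\mathcal A_u^c)\le2e^{-cnhQ}\le2e^{-c/h}.$$

On $\mathcal A_u$ we have $\max(h^s,cQ-Ch^s)\le\hat Q\le CQ$, and hence $\hat Q\asymp Q$. The integrands in (7.1) and (7.2) are bounded by a power of $n$, so the contribution of $\mathcal A_u^c$ is negligible.

On $\mathcal A_u$, the integrand in (7.1) is at most

$$C(\hat f-f)^2/Q+Cf^2(\hat Q-Q)^2/Q^3.$$

By (7.5) and Lemma 3.1(iii), the second term contributes $O(r)$. In view of (7.4), the bound (7.1) will follow from

$$\int_JE\{1_{\mathcal A_u}(\hat f-\bar f)^2\}/Q\,du\le Cr.\tag{7.6}$$

**Step 3 (Thresholding).** Partition $J$ into the $O(\log n)$ nonempty sets

$$\mathcal U_j=\{u\in J:2^{-j}<Q(u)\le2^{1-j}\}.$$

For $u\in\mathcal U_j$, on $\mathcal A_u$, the variable $\hat q$ belongs to a deterministic set of bounded size that depends only on $j$. Every member $q$ of this set satisfies $q\asymp\min(1,2^{-j}/r)$. It suffices to bound the error for each such $q$ and to add the bounds. Put

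$$l=hq^{1/8},\quad\tau=rq^{1/8},\quad f_l=K_l*\bar f,\quad N=\tilde F_l'-f_l,\quad\xi=(|N|-\tau)_+.$$

For $t=2$ and $t=10$, the summands of $\tilde F_l'$ have average $t$th moment at most $CQl^{1-2t}$. Also, $nlQ\ge ch^{-7/8}$. Rosenthal's inequality therefore gives

$$EN^2\le C\sigma^2,\qquad EN^{10}\le C\sigma^{10},\qquad\sigma^2=\frac Q{nl^3}=Qrq^{-3/8}.$$

If $2^{-j}\ge r$, then $q\asymp1$ and $E\xi^2\le CQr$. If $2^{-j}<r$, then $Q\asymp rq$ and

$$E\xi^2\le\tau^{-8}EN^{10}\le Cr^2q^{17/8}\le CQ^2.$$

In both cases,

$$E\xi^2\le CQ\min(Q,r).\tag{7.7}$$

The estimate $\hat f_q=(f_l+N-\tau)_+$ satisfies

$$(f_l-2\tau)_+-\xi\le\hat f_q\le(f_l)_++\xi.\tag{7.8}$$

Furthermore, $|f_l-\bar f|\le Cl^{s-1}$ and $\tau+l^{s-1}\le2rq^\alpha$, where $\alpha=\min(1,s-1)/8$. It follows that

$$(\hat f_q-\bar f)^2\le C\min\{r^2,\ rq^\alpha(|f_l|+\bar f)\}+C\xi^2.\tag{7.9}$$

**Step 4 (Summation over levels).** Monotonicity bounds the mass on each level. By Lemma 3.1(ii),

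$$\int_{\mathcal U_j}\frac{|f_l|+\bar f}Q\le C2^j\,\bar F(\sup\mathcal U_j+h)\le C.\tag{7.10}$$

By (7.7), the terms $\xi^2$ in (7.9) contribute $O(r)$ to (7.6). On the levels with $2^{-j}\ge r$, the remaining contribution is $O(r)$, because $r^2/Q\le r$. On the other levels, (7.10) bounds it by

$$Cr\sum_{j:\,2^{-j}<r}(2^{-j}/r)^\alpha\le Cr.$$

This proves (7.6).

Finally, (7.8) gives $\hat\lambda\le C\sum_q(|f_l|+\xi)/Q$ on $\mathcal A_u$. By (7.10), the terms $|f_l|/Q$ have total integral $O(\log n)$. By (7.7), $\|\xi/Q\|_2\le C$. Minkowski's inequality now gives (7.2). $\square$

## 8. Asymptotic behavior of the one-step estimate

We prove Theorem 4.2. Write $I=I(\beta,F)$.

**Part 1 (Conditioning and pilots).** Let $\Omega$ be the event that $\Sigma_j\succeq\frac12\operatorname{Cov}(X)$ for all four blocks. Its complement has probability at most $Ce^{-cn}$. Until Part 5 we condition on covariates in $\Omega$. The observations remain independent.

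Let $\tilde\ell_j$ and $I_j$ be given by (2.2) with $\mu_j$ in place of $\mu$, and let $S_j$ be the sum of $\tilde\ell_j$ over block $j$. Each summand is centered, $ES_jS_j'=mI_j$, and the eigenvalues of $I_j$ lie in $[c,C]$.

Because $Y\in W$, an observation in block $j$ satisfies

$$EZ_i=\beta'X_i+E\varepsilon-\inf W,\qquad EZ_i\tilde\ell_j=X_i-\int\phi_\beta f\,du,$$

with $\phi_\beta$ computed from $\mu_j$. Before its possible replacement by $\beta_*$, the pilot therefore has error

$$\frac1m\sum_{i\in\text{block }j}\Sigma_j^{-1}(X_i-\bar X_j)(Z_i-EZ_i),$$

where $\bar X_j$ is the block mean. This is an average of independent, bounded, centered vectors, and its covariance with $S_j$ is exactly $\mathrm{Id}$. Replacement has exponentially small probability. For $d=\tilde\beta_3-\beta$ and every $t>0$, we obtain

$$
\begin{gathered}
E|d|^t\le C_tn^{-t/2},\qquad Ed=O(n^{-2}),\\
E\,dS_3'=\mathrm{Id}+O(n^{-1}),\qquad E(d\otimes d)S_3'=O(n^{-1}).
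\end{gathered}\tag{8.1}
$$

In the last expectation, only products of three factors from the same observation contribute.

By Hoeffding's inequality, the probability that $\tilde\beta_1$ or $\tilde\beta_3$ is inaccurate is at most $Ce^{-c\log^2n}$. This event is independent of block 4. All estimated quantities are bounded by a power of $n$, and $E|S_j|^2\le Cn$. The event therefore contributes less than any power of $1/n$ to the expectations below, and we may prove our bounds for accurate pilots.

**Part 2 (The estimated influence function).** In Parts 2–4, $\phi$ and $V$ are computed from $\mu_4$. Let $\mathbb P$ be the empirical measure of block 4, and let $P$ be the law of one observation when $X\sim\mu_4$. Write

$$\hat\beta^{(4)}=\tilde\beta_3+\mathbb P\hat\psi,\qquad\psi=I_4^{-1}\tilde\ell_4,$$

where $\hat\psi=\hat I^{-1}\{\phi_{\tilde\beta_3}(\tilde U)-X\}\hat\lambda(\tilde U,\Delta)$ and $\tilde U=T-\tilde\beta_3'X$.

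Raising the eigenvalues in the definition of $\hat I$ is the Frobenius projection onto a closed convex set. By (3.1), this set contains $I_4$. Let $e$ be the sum of the $L_2(J)$ distances from $\hat\lambda_1\hat Q_1^{1/2}$ to $fF^{-1/2}$ and from $\hat\lambda_0\hat Q_0^{1/2}$ to $f(1-F)^{-1/2}$. Then

$$|\hat I-I_4|\le C(e+e^2+|\tilde\beta_1-\beta|).$$

Both inverses are bounded, so $|\hat I^{-1}-I_4^{-1}|\le C(e+|\tilde\beta_1-\beta|)$.

Next, $U=\tilde U+d'X$, and $d$ is independent of blocks 1 and 2. We can thus apply Lemma 7.1 with $v=d'x$ and integrate over $\mu_4$. This gives $E\,P\{\hat\lambda(\tilde U,\Delta)-\lambda(U,\Delta)\}^2\le Cr$. Also, $|\phi_{\tilde\beta_3}(\tilde U)-\phi_\beta(U)|\le C|d|$ for $U\in[a,b]$. Since $Ee^2\le Cr$ by the same lemma, we conclude that

$$E|\hat I^{-1}-I_4^{-1}|^2\le Cr,\qquad E\,P|\hat\psi-\psi|^2\le Cr.\tag{8.2}$$

**Part 3 (Two expansions).** Let $\hat w=\hat\lambda_0+\hat\lambda_1$ and $H=\int\hat w$. By (7.2), $\|H\|_2\le C\log n$. Put

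$$\Gamma_d(u,x)=\{\phi_{\beta+d}(u)-x\}\,p(u+(\beta+d)'x\,|\,x).$$

This function is smooth in $d$, and $\int\Gamma_d(u,x)\,d\mu_4(x)=0$. Changing variables to $u=t-\tilde\beta_3'x$ gives the exact identities

$$
\begin{aligned}
P\hat\psi&=\hat I^{-1}\iint\hat w(u)\,\Gamma_d(u,x)\{F(u+d'x)-F(u)\}\,d\mu_4(x)\,du,\\
P\hat\psi\tilde\ell_4'&=\hat I^{-1}\iint\hat w(u)\,\Gamma_d(u,x)\{\phi_\beta(u+d'x)-x\}'f(u+d'x)\,d\mu_4(x)\,du.
\end{aligned}
$$

Let $\bar s=\min(s,3)$ and $A=\mathrm{Id}-\hat I^{-1}\int\hat wfV_\beta$. Taylor expansion in $d$ gives

$$
\begin{aligned}
d+P\hat\psi&=Ad+B(d\otimes d)+O(H|d|^{\bar s}),\\
P\hat\psi\tilde\ell_4'-\mathrm{Id}&=-A+B_1(d)+O(H|d|^{\bar s-1}).
\end{aligned}\tag{8.3}
$$

If $s\le2$, we take $B=B_1=0$. If $s>2$, then $B_1$ is a linear map of norm at most $CH$, and $B=\hat I^{-1}\int\hat w\,\Xi$, where the matrix function $\Xi$ is deterministic and $|\Xi|\le C(f+|f'|)$.

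The quantities $A$, $B$, $B_1$ and $H$ depend only on blocks 1 and 2, so they are independent of $d$. Since $(\bar s-1)/2>(s-1)/(s+2)$, the two remainders in (8.3) have $L_2$ norms $O(r/\sqrt n)$ and $O(r)$, respectively.

We need two further bounds:

$$\|A\|_2\le C\sqrt r,\qquad\|B-B_0\|_2\le C\sqrt r/h\quad\text{for some deterministic }B_0.\tag{8.4}$$

For the first, write

$$A=(I_4^{-1}-\hat I^{-1})I_4+\hat I^{-1}\int(\lambda_0+\lambda_1-\hat w)fV_\beta.$$

Then apply (8.2), the Cauchy–Schwarz inequality and Lemma 7.1, using $\int f^2/F+\int f^2/(1-F)\le C$.

For the second we may assume $s>2$. Put $Q_1=F+h^s$ and $Q_0=1-F+h^s$, and take $B_0=I_4^{-1}\int(f/Q_0+f/Q_1)\Xi$. By (7.3) and its reflection, $|\Xi|^2\le CQ_\delta/h^2$ for $\delta=0,1$. Hence (7.1) gives

$$\Big\|\int(\hat\lambda_\delta-f/Q_\delta)\,\Xi\Big\|_2\le C\sqrt r/h.$$

Replacing $\hat I^{-1}$ by $I_4^{-1}$ costs at most $C\sqrt r\log n$. This proves (8.4).

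**Part 4 (Cancellation of the cross terms).** Define

$$D=\hat\beta^{(4)}-\beta-m^{-1}I_4^{-1}S_4=(\mathbb P-P)(\hat\psi-\psi)+d+P\hat\psi.$$

By (8.1)–(8.4) and $\|B\|_2\le C\log n$,

$$E|D|^2\le Cr/n.\tag{8.5}$$

Given the first three blocks, $D$ has mean $d+P\hat\psi$, and $DS_4'$ has mean $P\hat\psi\tilde\ell_4'-\mathrm{Id}$. Using (8.1), (8.3) and independence, we find

$$E\,DS_4'=-EA+O(r),\qquad E\,DS_3'=EA+O(r).$$

For $j=1,2$, the vector $d$ is independent of $(A,B,S_j)$. The term $Ad$ is then negligible because $Ed=O(n^{-2})$, and $E\,B_0(d\otimes d)S_j'=0$. Therefore

$$|E\,DS_j'|\le Cn^{-1/2}\|B-B_0\|_2+Cr\le Cr\sqrt h+Cr.$$

Let $\Psi=(4m)^{-1}\sum_jI_j^{-1}S_j$. Adding the four contributions gives

$$4m\,E\,D\Psi'=(EA)(I_3^{-1}-I_4^{-1})+O(r)=O(r+|I_3-I_4|^2).\tag{8.6}$$

**Part 5 (Conclusion).** The difference $\hat\beta_n-\beta-\Psi$ is the average of four remainders of the type $D$. By (8.5) and (8.6), conditionally on covariates in $\Omega$,

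$$nE(\hat\beta_n-\beta)(\hat\beta_n-\beta)'=\frac14\sum_jI_j^{-1}+O\Big(r+\sum_j|I_j-I|^2\Big).\tag{8.7}$$

We now remove the conditioning. For fixed $u$, the versions of $\phi_\beta(u)$ and $V_\beta(u)$ computed from $\mu_j$ are smooth functions of averages of bounded independent variables, with denominator at least $p_0$. Their biases and mean squared errors are thus $O(1/n)$, uniformly in $u$. Since $\int(\lambda_0+\lambda_1)f\le C$, this gives

$$EI_j-I=O(1/n),\qquad E|I_j-I|^2=O(1/n).$$

On $\Omega$ we have $I_j^{-1}=I^{-1}-I^{-1}(I_j-I)I^{-1}+O(|I_j-I|^2)$. The contribution of $\Omega^c$ is negligible, because $|\hat\beta_n|$ is always bounded by a power of $n$. Taking expectations in (8.7) proves (i).

For (ii), consider $\sqrt n\Psi-n^{-1/2}I^{-1}\sum_{i\le n}\tilde\ell_{\beta,F}(T_i,X_i,\Delta_i)$. Given the covariates, this is a sum of independent centered vectors. The preceding bounds for $\phi_\beta$ and $I_j$ show that its second moment on $\Omega$ is $O(1/n)$, including the contribution of the at most three unused observations. On $\Omega^c$, the conditional second moment of $R_n$ is bounded by a power of $n$. Together with (8.5), this proves (ii).

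Finally, (i) and (3.1) give $\sup\mathcal E_n(\hat\beta_n;\beta,F)\le Cr_n$. Theorem 4.1 supplies the matching lower bound. $\square$
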